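# A Short Proof of the Validity of Permutation Tests for Infection Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Khim and Loh on testing which of two graphs carried an infection. Their theorem justifies a permutation test whenever every permutation of the vertices is the product of an automorphism of the alternative graph and an automorphism of the null graph. We replace their averaging and coset counting by two equalities applied to a single permutation. The conclusion is stronger: each fixed permutation preserves the null distribution of the statistic. Type I error control follows by applying the same theorem to the decision rule. Finally, we show that the stronger conclusion characterizes the product condition, and we list the pairs of graphs that satisfy it.

## 1 Introduction

An epidemic leaves evidence about the network on which it spread, even when it is observed only once. Milling et al. [10] studied how to choose between two candidate graphs from such a snapshot. Khim and Loh [7] proposed a permutation test for this problem, which accommodates censored vertices and infections from outside the network, and requires no estimate of the spreading rates.

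The classical theory of permutation tests assumes that the data are exchangeable under the null hypothesis [3, 5]. An infection on a graph rarely has this property: the center of a star, for example, is more exposed than a leaf. The main result of [7] says that symmetry of the statistic can make up for missing symmetry of the data. Suppose the null distribution of the infection $\mathcal I$ is invariant under the automorphism group $\Pi_0$ of the null graph, and the statistic $S$ is invariant under the automorphism group $\Pi_1$ of the alternative. If $\Pi_1\Pi_0=S_n$, then $S(\pi\mathcal I)$ is distributed as $S(\mathcal I)$ for a uniformly random permutation $\pi$, and the permutation test is valid [7, Theorems 1 and 2].

The only earlier proof we know is the one in [7]. It averages over $\Pi_0$, partitions $S_n$ into cosets, chooses their representatives in $\Pi_1$, and averages again, counting the cosets to recover the uniform distribution on $S_n$. A second calculation, which moves every infection vector to a common reference vector, gives the level of the test. In general settings, Hemerik and Goeman [4], Kashlak [6], and Koning [8] consider weakenings of exchangeability that involve only the statistic. The fixed-permutation identity proved below is Kashlak's condition C2, which appears there as an assumption.

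Our observation is that the uniform distribution never has to be assembled. Write any one permutation as $\sigma=\sigma_1\sigma_0$, with $\sigma_i\in\Pi_i$. The factor $\sigma_1$ does not change the value of the statistic, and the factor $\sigma_0$ does not change the distribution of the data. This proves the distributional theorem. We then obtain the level of the test from the fact that its decision rule is itself a $\Pi_1$-invariant statistic, together with Hoeffding's classical threshold argument [5]. No result from the literature is used without proof.

Section 2 fixes notation and recalls the infection models. Section 3 states the two main theorems. Section 4, on which those theorems do not depend, determines the graphs to which they apply. Section 5 contains closing comments, and the Appendix contains all proofs.

## 2 Problem setup

We work in the setting of [7], whose numbering we quote from the version of December 2019.

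### 2.1 Infection notation

Let $\mathcal G_0=(\mathcal V,\mathcal E_0)$ and $\mathcal G_1=(\mathcal V,\mathcal E_1)$ be simple undirected graphs on $\mathcal V=\{1,\dots,n\}$. Each vertex is reported as infected ($1$), uninfected ($0$), or censored ($\star$). The observation $\mathcal I$ is a random element of $\mathbb I_{k,c}$, the set of vectors in $\{0,1,\star\}^n$ with exactly $k$ ones and $c$ stars. Hypothesis $H_i$ states that the infection spread on $\mathcal G_i$. We write $\mathbb P_0$ for probability under $H_0$, and $\stackrel d=$ for equality in distribution under $\mathbb P_0$.

### 2.2 Permutation-invariant statistics

A permutation $\sigma\in S_n$ acts on infection vectors by $(\sigma J)_v=J_{\sigma^{-1}(v)}$, so that $\sigma(\tau J)=(\sigma\tau)J$. Put $\Pi_i=\operatorname{Aut}(\mathcal G_i)$ and

$$
\Pi_1\Pi_0=\{\sigma_1\sigma_0:\sigma_1\in\Pi_1,\ \sigma_0\in\Pi_0\}.
$$

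**Definition 1.** A function $S:\mathbb I_{k,c}\to\mathbb R$ is *$\Pi_1$-invariant* if $S(\sigma_1J)=S(J)$ for all $\sigma_1\in\Pi_1$ and all $J$.

For example, the *edges-within* statistic $W_{\mathcal G}(J)$ counts the edges of $\mathcal G$ whose endpoints are both infected. An automorphism permutes the edges, so $W_{\mathcal G}$ is invariant under $\operatorname{Aut}(\mathcal G)$.

### 2.3 Infection models

The main theorems require just one property of the null distribution:

$$
\sigma_0\mathcal I\stackrel d=\mathcal I\qquad\text{for every }\sigma_0\in\Pi_0. \tag{1}
$$

Two models are considered in [7]. Given a graph $\mathcal G$ and a parameter $\beta\ge0$, each assigns a weight $q(J')$ to every uncensored vector $J'\in\mathbb I_{r,0}$, for $0\le r\le n$.

- **Stochastic spreading model.** Vertices and edges carry independent exponential clocks, of rates $\lambda>0$ and $\beta$ respectively. A clock of rate zero is infinite. The infection time of $v$ is the minimum, over paths ending at $v$, of the clock of the starting vertex plus the clocks of the edges on the path. Paths of length zero are allowed. The weight $q(J')$ is the probability that the first $r$ vertices infected are the infected vertices of $J'$.

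- **Conditional Ising model.** On each $\mathbb I_{r,0}$, the weights form the probability distribution proportional to $\exp(\beta W_{\mathcal G}(J'))$.

With uniform censoring, the probability of $J\in\mathbb I_{k,c}$ is proportional to

$$
\sum_{J'\in\mathcal U(J)}q(J'), \tag{2}
$$

where $\mathcal U(J)$ consists of the vectors obtained from $J$ by replacing each $\star$ with $0$ or $1$.

**Lemma 1.** *Both models on $\mathcal G_0$ satisfy (1).*

## 3 Main theoretical results

Our first theorem contains Theorem 1 of [7], which is the case of a uniformly random $\pi$.

**Theorem 1.** *Assume (1) and $\Pi_1\Pi_0=S_n$, and let $S$ be $\Pi_1$-invariant. Then*

$$
S(\sigma\mathcal I)\stackrel d=S(\mathcal I)\qquad\text{for every fixed }\sigma\in S_n. \tag{3}
$$

*Consequently, $S(\pi\mathcal I)\stackrel d=S(\mathcal I)$ for every random permutation $\pi$ independent of $\mathcal I$.*

The test of [7] compares the observed statistic with its values on all rearrangements of the data.

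> **Algorithm 1: Exact permutation test**
>
> **Input:** a level $\alpha\in(0,1)$ and an observation $\mathcal I$.
>
> 1. Compute $t_\alpha(\mathcal I)$, where
> $$t_\alpha(J)=\max\Big\{t\in S(\mathbb I_{k,c}):\ \#\{\sigma\in S_n:S(\sigma J)\ge t\}>\alpha\, n!\Big\}.$$
> 2. Reject $H_0$ exactly when $S(\mathcal I)>t_\alpha(\mathcal I)$.

The maximum exists because the least value of $S$ qualifies. The next value of $S$ above $t_\alpha(J)$, if there is one, does not qualify. Hence

$$
\#\{\sigma\in S_n:S(\sigma J)>t_\alpha(J)\}\le\alpha\, n!\qquad\text{for every }J. \tag{4}
$$

The second theorem is Theorem 2 of [7].

**Theorem 2.** *Under the assumptions of Theorem 1, Algorithm 1 has Type I error at most $\alpha$.*

**Remark 1.** Any two elements of $\mathbb I_{k,c}$ are rearrangements of each other, so $\pi\mathcal I$ is uniform on $\mathbb I_{k,c}$ when $\pi$ is uniform. By Theorem 1, $S(\mathcal I)$ therefore has the distribution it would have if the null graph were empty, which gives Corollary 1 of [7]. In particular, its support is all of $S(\mathbb I_{k,c})$. Our threshold thus agrees with the one in [7], which is defined using the support.

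**Remark 2.** The proofs of Theorems 1 and 2 apply unchanged to any finite group $\Gamma$ acting on a finite set, with $\Pi_0$ and $\Pi_1$ replaced by subsets satisfying $\Gamma_1\Gamma_0=\Gamma$. This covers three extensions in [7, Appendices B.4, B.6 and B.7]:

1. To condition on the censored set, let $\Gamma$ consist of the permutations of the uncensored vertices. Let $\Gamma_i$ consist of those induced by elements of $\Pi_i$ that preserve the censored set.
2. For $m$ independent infections, take $\Gamma=S_n^m$ and $\Gamma_i=\Pi_i^m$, acting coordinatewise.
3. To relax the alternative graph, replace $\Pi_1$ by any set $\Gamma_1$ of permutations that preserves $S$ and satisfies $\Gamma_1\Pi_0=S_n$.

## 4 Examples and a converse

Khim and Loh verify the product condition when the null graph is empty, and when a star is paired with a *vertex-transitive* graph, meaning one whose automorphisms can send any vertex to any other. They also ask for a condition that is easier to interpret and check [7, Section 8]. Identity (3) shows that their examples are exhaustive, up to taking complements and exchanging the two graphs. Here a *star* consists of one vertex, its center, joined to all the others, with no further edges.

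**Theorem 3.** *The following are equivalent.*

*(a) $\Pi_1\Pi_0=S_n$.*

*(b) Identity (3) holds for all $k$ and $c$, all distributions on $\mathbb I_{k,c}$ satisfying (1), and all $\Pi_1$-invariant statistics.*

*(c) One of the two graphs is empty or complete, or one is a star or the complement of a star and the other is vertex-transitive.*

For the implication from (b) to (c), we infect a random edge of $\mathcal G_0$. Identity (3) then says that the number of edges shared by the two graphs does not change when one of them is relabeled. Such pairs are those of zero discrepancy in the sense of Bollobás and Scott [1], who describe them even for weighted hypergraphs [2, Theorem 16]. Our alternating sum over two transpositions is an elementary instance of their method. Factorizations of symmetric groups have also been classified in much greater generality [9, 11], and we do not claim the equivalence of (a) and (c) as new group theory.

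## 5 Discussion

The fixed-permutation identity (3) is noted in [7, Remark 1] for exchangeable data. It holds under the product condition as well, and proving it directly removes the need for cosets and counting. Uniformity of the random permutation is used only to calibrate the threshold.

Theorem 3 shows that the product condition is exactly what this identity requires, if it is to hold for all invariant distributions and statistics. It does not settle the converse conjectured in [7, Appendix B.1], which concerns a particular spreading model and a uniformly random permutation.

## Appendix A: Proofs

### A.1 Proofs of main theorems

**Proof of Theorem 1.** Write $\sigma=\sigma_1\sigma_0$ with $\sigma_i\in\Pi_i$. By the invariance of $S$ and then by (1),

$$
S(\sigma\mathcal I)=S(\sigma_0\mathcal I)\stackrel d=S(\mathcal I).
$$

For a random $\pi$ independent of $\mathcal I$, condition on $\pi=\sigma$. ∎

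**Proof of Theorem 2.** Permuting $J$ only reorders the list $(S(\sigma J))_{\sigma\in S_n}$, so it leaves $t_\alpha(J)$ unchanged. The decision rule $\psi(J)=\mathbf 1\{S(J)>t_\alpha(J)\}$ is therefore $\Pi_1$-invariant. Applying Theorem 1 to $\psi$, with $\pi$ uniform and independent of $\mathcal I$, gives

$$
\mathbb P_0\big(\psi(\mathcal I)=1\big)
=\mathbb P_0\big(\psi(\pi\mathcal I)=1\big)
=\mathbb P_0\big(S(\pi\mathcal I)>t_\alpha(\mathcal I)\big)\le\alpha,
$$

where the inequality is (4), applied conditionally on $\mathcal I$. ∎

The last display is Hoeffding's argument, in the form presented in [4, Section 2.1], with Theorem 1 taking the place of exchangeability.

### A.2 Proof of invariance

**Proof of Lemma 1.** Fix $\sigma\in\Pi_0$. In the spreading model, move the clock of each vertex $v$ to $\sigma(v)$ and the clock of each edge $e$ to $\sigma e$. This preserves the joint distribution of the clocks. Since $\sigma$ permutes the paths of $\mathcal G_0$, the new infection time of $\sigma(v)$ is the old infection time of $v$. Hence $q(\sigma J')=q(J')$. In the Ising model, the same equality follows from the invariance of $W_{\mathcal G_0}$. Finally, $\mathcal U(\sigma J)=\sigma\,\mathcal U(J)$, so (2) gives $J$ and $\sigma J$ the same probability. ∎

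### A.3 Proof of the converse

**Proof of Theorem 3.** Theorem 1 shows that (a) implies (b).

*(c) implies (a).* An empty or complete graph has automorphism group $S_n$, which settles the first case. Taking inverses shows that (a) is symmetric in the two graphs. In the second case, we may thus assume that $\mathcal G_0$ is a star with center $w$, or its complement, and that $\mathcal G_1$ is vertex-transitive. Given $\sigma\in S_n$, choose $\sigma_1\in\Pi_1$ with $\sigma_1(w)=\sigma(w)$. Then $\sigma_1^{-1}\sigma$ fixes $w$, so it belongs to $\Pi_0$.

*(b) implies (c).* Assume that neither graph is empty or complete, so $n\ge3$. We take $c=0$ and identify an infection vector with its set of infected vertices. For an unordered pair $e$ of vertices, let $A_i(e)=\mathbf 1\{e\in\mathcal E_i\}$.

Apply (b) with $\mathcal I$ a uniformly random edge of $\mathcal G_0$ and $S=W_{\mathcal G_1}$. Taking expectations in (3) shows that

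$$
F(\sigma)=\sum_e A_0(e)A_1(\sigma e)
$$

is constant on $S_n$. For distinct vertices $u,v,x,y$, define

$$
\Delta_i(u,v,x,y)=A_i(ux)-A_i(uy)-A_i(vx)+A_i(vy).
$$

For the commuting transpositions $\tau=(u\ v)$ and $\rho=(x\ y)$, we have

$$
0=F(\sigma)-F(\sigma\tau)-F(\sigma\rho)+F(\sigma\tau\rho)
=\Delta_0(u,v,x,y)\,\Delta_1(\sigma u,\sigma v,\sigma x,\sigma y).
$$

Indeed, a pair $e$ fixed by $\tau$ or $\rho$ contributes zero to the alternating sum. The other pairs are $ux,uy,vx,vy$. For these, the coefficient of $A_0(e)$ is $\Delta_1(\sigma u,\sigma v,\sigma x,\sigma y)$ with signs $+,-,-,+$, respectively. Since $\sigma$ can send any quadruple of distinct vertices to any other, $\Delta_i$ vanishes identically for some $i\in\{0,1\}$. This holds vacuously when $n=3$.

As $\mathcal G_i$ is neither empty nor complete, some transposition is not an automorphism. So there are distinct $u,v,x$ with $A_i(ux)=1$ and $A_i(vx)=0$. The equations $\Delta_i(u,v,x,y)=0$ now give

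$$
A_i(uy)=1\quad\text{and}\quad A_i(vy)=0\qquad\text{for all }y\notin\{u,v\}.
$$

For distinct $y,z\notin\{u,v\}$, the equation $\Delta_i(y,v,z,u)=0$ then reads $A_i(yz)=1-A_i(uv)$. If $A_i(uv)=1$, the graph $\mathcal G_i$ is the star with center $u$. Otherwise it is the complement of the star with center $v$. In either case, call the center $w$. It is the only vertex of its degree, so $\Pi_i$ fixes it.

Let $O$ be the orbit of $w$ under $\Pi_{1-i}$. We apply (b) again, now with $k=1$.

- If $i=0$, take $\mathcal I=\{w\}$ and $S(J)=\mathbf 1\{J\subseteq O\}$. Then (3) gives $\sigma(w)\in O$ for every $\sigma$.
- If $i=1$, let $\mathcal I$ consist of a uniformly random vertex of $O$, and take $S(J)=\mathbf 1\{J=\{w\}\}$. Then (3) gives $\mathbb P_0(\sigma\mathcal I=\{w\})=1/|O|>0$, so $\sigma^{-1}(w)\in O$ for every $\sigma$.

In both cases $O=\mathcal V$, so $\mathcal G_{1-i}$ is vertex-transitive. ∎
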